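# Precision Without Labels: The Cost of Black-Box Reductions for Entity Matching

Claude

*Autonomous unpublished manuscript*

A classifier for entity matching is often required to maximize recall subject to a lower bound on its precision. Bellare et al. [2013] reduce this problem, on $n$ candidate pairs, to $O(\log n)$ calls to a black-box that minimizes weighted 0-1 loss. Their reduction tests the precision of every classifier it receives, and the labels for these tests are not counted. We ask whether the black-box can perform the tests itself, and what the precision constraint really costs.

Our main result is that $2\sqrt n+O(\log n)$ calls to an exact black-box solve the constrained problem, with no labels beyond those used inside the black-box. The algorithm looks only at how many pairs each returned classifier accepts. The order $\sqrt n$ is optimal, even for algorithms that are not reductions: if weighted loss can be minimized with $L$ labels, the worst-case label complexity under the constraint is $\Theta(\min\{L\sqrt n,n\})$. For accuracy $\epsilon$ and failure probability $\delta$, the optimal number of calls is $\Theta(\min\{\sqrt n,\ 1/\epsilon,\ (\epsilon^{-2}\log(1/\delta))^{1/3}\})$. We also determine how inexact the black-box may be, and show that pair-dependent costs reduce $\sqrt n$ to $\tilde O(n^{2/5})$.

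Additional Key Words and Phrases: entity matching, active learning, black-box reductions, label complexity, lower bounds

## 1. INTRODUCTION

Entity matching asks which pairs of records describe the same object. It is usually done by a classifier trained on hand-labeled pairs, so labels are the scarce resource. Almost all candidate pairs are non-duplicates, and a small 0-1 loss therefore says little. A better target is the largest recall compatible with precision at least $\tau$ [Arasu et al. 2010].

Bellare et al. [2013] reduce this constrained problem to an unconstrained one. Their CONVEXHULL algorithm is given a black-box that minimizes a weighted sum of false positives and false negatives, and it runs a binary search on the weight. The search makes $O(\log n)$ calls, and they conclude that it multiplies the label complexity of this black-box by $O(\log n)$. Each step, however, must test whether the current classifier has precision at least $\tau$. The analysis treats this test as free, while the experiments run it on a labeled sample.

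In this paper, we study whether the test can be done with the black-box alone. At first this looks impossible, since the black-box returns a classifier and says nothing about its quality. But we can count the pairs that a classifier accepts without any labels. By the envelope theorem, these counts, taken over all weights, determine the precision of every classifier that the black-box returns.

The difficulty is to use few weights. A uniform grid needs order $n$ of them to fix the number of true positives. Tracing the convex hull of the classifiers can need order $n^{2/3}$, since it can have that many vertices [Jarník 1926]. Optimal randomized quadrature [Novak 1992] also gives $n^{2/3}$. We show that the right order is $\sqrt n$.

**Contributions and Outline:**

- We give a deterministic algorithm that solves the constrained problem with $2\sqrt n+O(\log n)$ calls and no labels of its own. If some classifier makes only $\nu$ mistakes, $O(\log n+\sqrt{\nu\log n})$ calls suffice.
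- We give an approximation algorithm that makes $O((\epsilon^{-2}\log(1/\delta))^{1/3})$ calls. This is the cube root of the sample size for a single precision test, and it depends neither on $n$ nor on the class imbalance. The algorithm accepts inexact black-boxes, up to a tolerance that we show to be optimal.
- We prove lower bounds that match in $n$, $\epsilon$ and $\delta$ simultaneously, for linear classifiers with two features. They bound labels as well as calls. In particular, no implementation of the precision test achieves a polylogarithmic overhead for every black-box.
- We show that $\tilde O(n^{2/5})$ calls suffice if the black-box accepts a separate cost for each pair.

Sec. 2 sets up the problem. Sec. 3 gives the algorithms, Sec. 4 the lower bounds, and Sec. 5 the extension to pair-dependent costs. Sec. 6 discusses earlier work.

## 2. BACKGROUND

We first define the two problems, and then recall the basic property of the black-box.

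### 2.1. Notation

Let $X$ be a set of $n\ge2$ candidate pairs. Each pair $x$ has a feature vector and a hidden label $y(x)$, equal to 1 for a duplicate and 0 otherwise. We identify a classifier with the set of pairs it accepts. The class $H$ is arbitrary, except that it contains the classifier $\emptyset$ that accepts nothing.

We write $tp(h)$, $fp(h)$ and $fn(h)$ for the numbers of true positives, false positives and false negatives. The *size* $s(h)=tp(h)+fp(h)$ is known without labels.

A *mixture* is a probability distribution on $H$, and its counts are the expected counts. A classifier or mixture $\mu$ has precision at least $\tau$ if $tp(\mu)\ge\tau s(\mu)$. We fix $\tau\in(0,1)$ and call such a $\mu$ *feasible*.

PROBLEM 1 ($\epsilon$-RECALL). *Given $\epsilon\in[0,1/2]$, find a feasible mixture $\mu$ such that $tp(\mu)\ge(1-\epsilon)\,tp(h)$ for every $h\in H$ of precision at least $\tau+\epsilon$.*

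We allow mixtures, as is usual for ROC hulls [Provost and Fawcett 2001], because the best single classifier may minimize no weighted loss. Our algorithms mix at most two classifiers. Our lower bounds apply in particular to algorithms that return a single one.

### 2.2. The Black-Box

PROBLEM 2 (01-LOSSWEIGHTED). *Given a cost $c\in[0,1]$, find $h\in H$ minimizing $(1-c)\,fn(h)+c\,fp(h)$.*

Since $tp(h)+fn(h)$ is constant, this is the same as attaining
$$V(c)=\max_{h\in H}\ \big(tp(h)-c\,s(h)\big).$$
A black-box with *tolerance* $\eta$ returns a classifier $B(c)$ with $tp(B(c))-c\,s(B(c))\ge V(c)-\eta$. It is *exact* if $\eta=0$, which is what CONVEXHULL assumes. We always take $B(1)=\emptyset$. An algorithm is *label-free* if it learns about $y$ only through the classifiers returned.

The black-box may use fresh random coins in each call. If a call can miss its tolerance with probability $\delta'$, then $q$ calls add $q\delta'$ to our failure probabilities.

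Active learners save labels under assumptions on the data. We represent such an assumption by a family $\mathcal Y$ of labelings. A black-box has *label complexity* $L$ on $\mathcal Y$ if, for every $y\in\mathcal Y$ and every $c$, it answers correctly after requesting at most $L$ labels.

The next lemma is a form of the envelope theorem [Myerson 1981; Milgrom and Segal 2002].

LEMMA 2.1. *Let $B$ be exact and $\sigma(c)=s(B(c))$. For $a<b$, put $D=\sigma(a)-\sigma(b)$ and $T=tp(B(a))-tp(B(b))$. Then*
$$aD\le T\le bD. \tag{1}$$
*Moreover, $\sigma$ is non-increasing and $V(c)=\int_c^1\sigma(t)\,dt$.*

PROOF. The two inequalities say that $B(a)$ is at least as good as $B(b)$ at cost $a$, and conversely at cost $b$. Together they give $D\ge0$. The function $V$ is a maximum of finitely many linear functions, its derivative is $-\sigma$ away from its breakpoints, and $V(1)=0$. □

## 3. OUR LEARNING ALGORITHMS

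We present two label-free algorithms. TWOGRID solves the problem exactly, and COSTSAMPLING solves it approximately. All constants in this section are independent of $\tau$.

### 3.1. The TWOGRID Algorithm

Here the black-box is exact. The idea is that the unknown $T$ in (1) is an integer.

Suppose that we have called $B$ at $a$ and $b$, and define the *area* of $[a,b]$ to be $(b-a)D$. This is the length of the range in (1). If the area is less than 1, then $T=\lceil aD\rceil$. We say that an interval is *resolved* if the costs called so far cut it into pieces of area less than 1. Its $T$ is then known, by summing over the pieces.

LEMMA 3.1. *An interval of area $A$ can be resolved with at most $2\sqrt A$ further calls, made in two parallel rounds.*

PROOF. Assume $A\ge1$, as otherwise no call is needed. First cut the interval into $k=\lceil\sqrt A\rceil$ equal parts, using $k-1\le\sqrt A$ calls. The drops $D$ are non-negative and additive, so the areas $A_j$ of the parts sum to $A/k\le\sqrt A$.

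Next cut part $j$ into $\lfloor A_j\rfloor+1$ equal pieces. This takes $\sum_j\lfloor A_j\rfloor\le\sqrt A$ calls. Each piece has area at most $A_j/(\lfloor A_j\rfloor+1)<1$. □

Since $tp(B(1))=0$, resolving $[0,1]$ gives the true positives of every classifier returned so far. A later call cuts a piece into two pieces of no larger area, so its true positives are known too. Thus every feasibility test in Algorithm 1 is exact.

**ALGORITHM 1:** TWOGRID

1. Call $B(0)$ and resolve $[0,1]$.
2. If $B(0)$ is feasible, return it. Otherwise set $a=0$ and $b=1$.
3. While $b-a\ge1/n^2$: let $c=(a+b)/2$, and set $b=c$ if $B(c)$ is feasible and $a=c$ if not.
4. Return the mixture $\mu$ of $B(a)$ and $B(b)$ with $tp(\mu)=\tau s(\mu)$.

THEOREM 3.2 (COMPLEXITY OF TWOGRID). *TWOGRID makes at most $2\sqrt n+2\log_2n+2$ calls. It returns a feasible mixture of maximum recall, and so solves 0-RECALL.*

PROOF. The area of $[0,1]$ is at most $n$, and step 3 makes at most $2\log_2n+1$ calls. This gives the count. Step 2 is correct because $B(0)$ maximizes $tp$. In step 4, $B(a)$ is infeasible and $B(b)$ is feasible, so $\mu$ exists.

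Regard $V$ as a function on the real line. Its breakpoints are fractions with denominator at most $n$, so the final $[a,b]$ contains at most one. Let $c$ be this breakpoint, or $c=a$ if there is none. A classifier that is optimal at a non-breakpoint stays optimal up to the nearest breakpoints. Hence $B(a)$ and $B(b)$ are both optimal at $c$, and $tp(\mu)=V(c)+c\,s(\mu)$. As $V(c)\ge0$ and $B(a)$ is infeasible, we have $c<\tau$.

Any feasible mixture $h$ now satisfies
$$(\tau-c)\,s(h)\le tp(h)-c\,s(h)\le V(c)=(\tau-c)\,s(\mu).$$
So $s(h)\le s(\mu)$, and $tp(h)\le V(c)+c\,s(h)\le tp(\mu)$. □

If a single classifier is required, $B(b)$ is feasible and lies on the same edge of the hull as $\mu$. This is the kind of output that CONVEXHULL produces.

**On Low Noise:** Let $\nu=\min_h\,(fp(h)+fn(h))$. Since $\emptyset\in H$, $\nu$ is at most the number of duplicates, which in entity matching is far below $n$.

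THEOREM 3.3. *Without knowledge of $\nu$, TWOGRID can be implemented with $O(\log n+\sqrt{\nu\log n})$ calls.*

PROOF. Let $J=\lfloor\log_2n\rfloor+1$. Begin step 1 by calling $B$ at $0$, and at $2^{-i}$ and $1-2^{-i}$ for $1\le i\le J$. The two end intervals have area at most $n2^{-J}<1$.

Any other interval $[a,b]$ to the left of $1/2$ has area $aD\le T$. These areas sum to at most $fn(B(1/2))$. Any other interval to the right of $1/2$ has area $(1-b)D\le D-T$, which is the drop in false positives. These areas sum to at most $fp(B(1/2))$.

So fewer than $2J$ intervals remain, with total area at most $\nu$. By Lemma 3.1 and Cauchy–Schwarz, $2\sqrt{2J\nu}$ calls resolve them all. □

### 3.2. The COSTSAMPLING Algorithm

We now allow $\epsilon>0$ and a black-box of known tolerance $\eta$. In place of labeling random pairs, the algorithm calls the black-box at random costs.

**Precision as an integral.** Let $\sigma$ be the size function of some exact black-box, used only in the analysis. For $S>0$, define
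$$F(S)=\min_{0\le c\le1}\big(cS+V(c)\big),\qquad \pi(S)=F(S)/S,\qquad g_S(u)=\min\{u/S,1\}.$$
The function $F$ is non-decreasing, and a mixture of size $S$ has at most $F(S)$ true positives. By Lemma 2.1, $cS+V(c)=\int_0^cS\,dt+\int_c^1\sigma(t)\,dt$. This is smallest where $\sigma$ crosses $S$, so
$$\pi(S)=\int_0^1g_S(\sigma(t))\,dt. \tag{2}$$

We want a size $S$ at which $\pi(S)$ is slightly above $\tau$. For a known $S$, we could estimate (2) in the manner of Novak [1992], by laying down a coarse grid and sampling most where the integrand drops most. But $S$ may lie at any of $\log n$ scales. We will show that one small sample serves all the scales that the grid leaves in doubt.

**ALGORITHM 2:** COSTSAMPLING

Let $k=\lceil\min\{4/\epsilon,\ 2(\epsilon^{-2}\ln(2/\delta))^{1/3}\}\rceil$ and $I=[\max\{1,256\eta/\epsilon^2\},\,n]$.

1. Set $s_k=0$, and $s_j=\max\{s(B(j/k)),\,s_{j+1}\}$ for $j=k-1,\dots,0$. Define
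$$\pi_0(S)=\frac1k\sum_{j=1}^kg_S(s_j),\qquad d_j(S)=g_S(s_{j-1})-g_S(s_j).$$
2. Let $R=\{S\in I:\tau-1/k\le\pi_0(S)\le\tau+\epsilon\}$. Let $\rho_j=\max_{S\in R}d_j(S)$, or 0 if $R$ is empty, and let $m_j=1+\lfloor k\rho_j\rfloor$.
3. For $1\le j\le k$, draw $m_j$ independent uniform costs $U_{ji}$ from $[(j-1)/k,\,j/k]$. Let $u_{ji}$ be the point of $[s_j,s_{j-1}]$ nearest to $s(B(U_{ji}))$. Define
$$\hat\pi(S)=\sum_{j=1}^k\frac1{km_j}\sum_{i=1}^{m_j}g_S(u_{ji}).$$
4. Let $\hat S$ be the largest $S\in I$ with $\hat\pi(S)\ge\tau+\epsilon/2$. If there is none, return $\emptyset$.
5. If $s(B(0))\le\hat S$, return $B(0)$. Otherwise bisect $[0,1]$, maintaining $s(B(a))>\hat S\ge s(B(b))$, until $b-a\le\epsilon^2/16$. Return the mixture of $B(a)$ and $B(b)$ of size $\hat S$.

In the analysis we condition on step 1 and write $\bar\pi(S)=\mathbb E\,\hat\pi(S)$. The functions $\pi_0$, $\hat\pi$ and $\bar\pi$ are continuous and non-increasing. Since $\sum_jd_j(S)\le1$, we always have
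$$\hat\pi(S),\ \bar\pi(S)\in[\pi_0(S),\ \pi_0(S)+1/k]. \tag{3}$$
The next three lemmas control the size of the sample, its bias and its fluctuations.

LEMMA 3.4. *$\sum_j\rho_j\le16$, and hence $\sum_jm_j\le17k$.*

PROOF. Assume that $R$ is non-empty, so that $R=[S_1,S_2]$. Since $k\le5/\epsilon$, we have $\pi_0(S_1)-\pi_0(S_2)\le6/k$. Call $j\ge1$ *middle* if $S_1\le s_j\le S_2/2$. A middle index contributes at least $1/(2k)$ to this difference, and no index contributes a negative amount. So there are at most 12 middle indices. We distinguish three kinds of index.

- If $s_{j-1}<S_1$, then $\rho_j\le d_j(S_1)$. These indices contribute at most 1.
- If $s_j>S_2/2$, then $d_j(S)=0$ for $S\le s_j$, and $d_j(S)=(\min\{s_{j-1},S\}-s_j)/S\le2d_j(S_2)$ for $s_j<S\le S_2$. These indices contribute at most 2.
- The remaining indices have $s_{j-1}\ge S_1$ and $s_j\le S_2/2$. If $j<j'$ are two of them, then $s_j\ge s_{j'-1}\ge S_1$, so $j$ is middle. There are therefore at most 13 of them, each with $\rho_j\le1$. □

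LEMMA 3.5. *$|\bar\pi(S)-\pi(S)|\le\epsilon/8$ for all $S\in I$.*

PROOF. Let $w=\epsilon/16$. Extend $\sigma$ by the value $n$ to the left of 0 and by 0 to the right of 1. Define the non-increasing functions
$$\sigma^-(t)=\sigma(t+w)-\eta/w,\qquad\sigma^+(t)=\sigma(t-w)+\eta/w.$$
We claim that $\sigma^-(t)\le s(B(t))\le\sigma^+(t)$. The upper bound is trivial for $t<w$. Otherwise let $h=B(t)$, and let $h'$ be an exact optimum at $t-w$ of size $\sigma(t-w)$. Adding
$$tp(h)-t\,s(h)\ge tp(h')-t\,s(h')-\eta\quad\text{and}\quad tp(h')-(t-w)s(h')\ge tp(h)-(t-w)s(h)$$
gives $s(h)\le s(h')+\eta/w$. The lower bound is symmetric.

Because $\sigma^\pm$ are non-increasing, the same bounds hold for $s_j$ at $t=j/k$. They also hold for $u_{ji}$ at $t=U_{ji}$, since a value can only be raised to $s_j\le\sigma^+(U_{ji})$ or lowered to $s_{j-1}\ge\sigma^-(U_{ji})$.

Taking expectations, $\bar\pi(S)$ lies between $\int_0^1g_S(\sigma^-(t))\,dt$ and $\int_0^1g_S(\sigma^+(t))\,dt$. Each integral differs from (2) by at most $w+\eta/(wS)$. This is at most $2w$, since $S\ge\eta/w^2$. □

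LEMMA 3.6. *With probability at least $1-\delta$, both of the following hold.*

*(i) If $S\in I$ and $\bar\pi(S)\ge\tau+3\epsilon/4$, then $\hat S$ exists and $\hat S\ge S$.*

*(ii) If $\hat S$ exists, then $\bar\pi(\hat S)\ge\tau+\epsilon/4$.*

PROOF. If $k\ge4/\epsilon$, both follow from (3) with certainty. Otherwise $k^3\ge8\epsilon^{-2}\ln(2/\delta)$.

Fix $S\in R$. Then $\hat\pi(S)$ is a sum of independent terms, and term $(j,i)$ ranges over an interval of length $d_j(S)/(km_j)$. As $d_j(S)\le m_j/k$, the squared lengths sum to
$$\sum_j\frac{d_j(S)^2}{k^2m_j}\le\sum_j\frac{d_j(S)}{k^3}\le\frac1{k^3}.$$
By Hoeffding's inequality, a deviation of at least $\epsilon/4$ from $\bar\pi(S)$ in a given direction has probability at most $\exp(-\epsilon^2k^3/8)\le\delta/2$.

For (i), let $S'$ be the largest point of $I$ with $\bar\pi(S')\ge\tau+3\epsilon/4$, if there is one. It suffices that $\hat\pi(S')\ge\tau+\epsilon/2$. If $S'\in R$, this fails with probability at most $\delta/2$. If $S'\notin R$, then (3) forces $\hat\pi(S')\ge\pi_0(S')>\tau+\epsilon$.

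For (ii), let $S''$ be the smallest point of $I$ with $\bar\pi(S'')\le\tau+\epsilon/4$, if there is one. It suffices that $\hat\pi(S'')<\tau+\epsilon/2$. If $S''\in R$, this fails with probability at most $\delta/2$. If $S''\notin R$, then (3) forces $\pi_0(S'')<\tau-1/k$, and so $\hat\pi(S'')<\tau$. □

THEOREM 3.7 (COMPLEXITY OF COSTSAMPLING). *Let $\epsilon,\delta\in(0,1/2]$. COSTSAMPLING makes $O(\min\{1/\epsilon,\ (\epsilon^{-2}\log(1/\delta))^{1/3}\})$ calls. With probability at least $1-\delta$, its output $\mu$ is feasible, and $tp(\mu)\ge(1-\epsilon)\,tp(h)$ for every $h\in H$ of precision at least $\tau+\epsilon$ and size at least $256\eta/\epsilon^2$. With an exact black-box, it therefore solves $\epsilon$-RECALL.*

PROOF. By Lemma 3.4 there are at most $18k+O(\log(1/\epsilon))=O(k)$ calls. Assume that (i) and (ii) hold.

Suppose that $\hat S$ exists. By (ii) and Lemma 3.5, $\pi(\hat S)\ge\tau+\epsilon/8$. Since $V$ is non-increasing, both classifiers mixed in step 5 satisfy $tp\ge V(b)+a\,s-\eta$. Also $F(\hat S)\le V(b)+b\hat S$ and $\eta\le\epsilon^2\hat S/256$. Therefore
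$$tp(\mu)\ge F(\hat S)-\epsilon^2\hat S/16-\eta\ge\big(\pi(\hat S)-\epsilon^2/8\big)\hat S.$$
The same bound holds if $\mu=B(0)$, because $V(0)\ge F(\hat S)$. It gives both $tp(\mu)\ge\tau\hat S\ge\tau s(\mu)$ and $tp(\mu)\ge(1-\epsilon)F(\hat S)$. If $\hat S$ does not exist, the output $\emptyset$ is also feasible.

Now let $h\ne\emptyset$ be as in the statement. Then $s(h)\in I$ and $\pi(s(h))\ge\tau+\epsilon$. By Lemma 3.5 and (i), $\hat S$ exists and $\hat S\ge s(h)$. Hence $F(\hat S)\ge F(s(h))\ge tp(h)$. □

### 3.3. Overall Approach

We run whichever of the two algorithms is cheaper. Define
$$K=\min\Big\{\sqrt n,\ \ 1/\epsilon,\ \ \big(\epsilon^{-2}\ln(1/\delta)\big)^{1/3}\Big\},$$
with $K=\sqrt n$ when $\epsilon=0$. Theorems 3.2 and 3.7 give the following.

THEOREM 3.8 (OVERALL LABEL COMPLEXITY). *Given an exact black-box of label complexity $L$ on $\mathcal Y$, $\epsilon$-RECALL can be solved on $\mathcal Y$ with probability at least $1-\delta$ using $O(K)$ calls and $O(LK)$ labels in total.*

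## 4. LOWER BOUNDS

We now show that $K$ is the right factor, and then that the tolerance in Theorem 3.7 cannot be improved. Constants in this section may depend on $\tau$.

We use two standard inequalities [Tsybakov 2009, Ch. 2]. Pinsker's inequality bounds the total variation distance between two laws by $\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality says that the two error probabilities of any test between them sum to at least $\frac12e^{-\mathrm{KL}}$. We also need a fact about urns.

LEMMA 4.1. *Two urns hold $M$ balls each, of which $M/2+\Delta$ and $M/2-\Delta$ respectively are red, where $\Delta\le M/8$. For $j\le M/4$ draws without replacement, the KL divergence of the first color sequence from the second is at most $128j\Delta^2/M^2$.*

PROOF. After a common history of $i<j$ draws, the probabilities $p,p'$ of red differ by $2\Delta/(M-i)$. The second urn still has at least $M/8$ red balls and $M/4$ others. The next draw thus contributes at most $(p-p')^2/(p'(1-p'))\le128\Delta^2/M^2$. The chain rule finishes the proof. □

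### 4.1. Calls and Labels

The hard instance is a staircase of about $K$ blocks, each hiding one sign. Any one cost depends on a single sign, whereas the precision constraint depends on their sum.

THEOREM 4.2. *Let $L\ge1$ be an integer, let $\epsilon\in[0,1/2]$ and $\delta\in(0,1/16]$, and suppose that $K$ exceeds a sufficiently large constant. Let $H$ be the linear classifiers on $\mathbb R^2$. There are $n$ pairs, a family $\mathcal Y$, and a deterministic exact black-box of label complexity $L$ on $\mathcal Y$ with the following property.*

*If an algorithm makes at most $q$ calls, requests at most $r$ labels of its own, and solves $\epsilon$-RECALL with probability at least $1-\delta$ for every $y\in\mathcal Y$, then*
$$q=\Omega(K)\qquad\text{or}\qquad r=\Omega(\min\{LK,\ K^3,\ n\}).$$

PROOF. *Parameters.* Let $\gamma=\min\{\tau,1-\tau\}$, and let $k$ be the largest multiple of 8 not exceeding $\gamma^2K/256$. We may assume $k\ge2^{13}$. Put
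$$b=\lfloor n/k\rfloor,\qquad N=kb,\qquad\Delta=\lfloor\gamma b/(4k)\rfloor,\qquad M=2\Delta k,$$
$$G=\max\{1,\lceil32\epsilon k^2/\gamma^2\rceil\},\qquad\lambda=\min\{L,\ \lfloor k^2/2^{26}\rfloor,\ M/4\}.$$
From $K\le\sqrt n$ we get $N\ge n/2$ and $\Delta\ge1$, so $\Delta\ge\gamma b/(8k)$. This and the other two bounds on $K$ give
$$G\Delta\ge4\epsilon N/\gamma,\qquad G\le k/8,\qquad G^2\le k\ln(1/\delta). \tag{4}$$
We will prove that $q+r/\lambda\ge k/1024$. The theorem follows because $k\lambda=\Omega(\min\{LK,K^3,n\})$.

*The instance.* Blocks $1,\dots,k$ have $b$ pairs each. The leftover pairs form block $k+1$ and are non-duplicates. All pairs in block $i$ have feature vector $(1,-i)$. Thus every classifier accepts a union of blocks, and every prefix of blocks is a linear classifier.

Choose $u_1\ge\dots\ge u_k$ in $\{\lfloor\tau b\rfloor,\lceil\tau b\rceil\}$ with sum $\lceil\tau N\rceil$, and set $t_i=u_i+2\Delta(k+1-2i)$. Then
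$$\sum_it_i=\lceil\tau N\rceil,\qquad t_i-t_{i+1}\ge4\Delta,\qquad|t_i-\tau b|\le M\le\gamma b/2.$$
In particular, $t_i$ and $b-t_i$ are both at least $\gamma b/2\ge M$. Block $i\le k$ has a hidden sign $z_i\in\{\pm1\}$ and three parts in known positions.

- The *payload* has $M$ pairs, of which $M/2+z_i\Delta$ are duplicates.
- The *key* has $\lambda$ cells. A cell holds two pairs, exactly one of them a duplicate, and so encodes a sign. The product of these $\lambda$ signs is $z_i$.
- The remaining pairs have fixed labels, and $t_i-M/2-\lambda$ of them are duplicates.

Block $i$ thus has $t_i+z_i\Delta$ duplicates. The family $\mathcal Y$ consists of all such labelings in which the number of positive $z_i$ is either $k/2+G$ (the *high* case) or $k/2-G$ (the *low* case).

*The black-box.* At cost $c$, the best union of blocks is the prefix of those $i\le k$ with $t_i+z_i\Delta>cb$. The intervals $[t_i-\Delta,t_i+\Delta]$ are disjoint. So this prefix depends on at most one sign, whose index is determined by $c$. The black-box reads that sign from the key, using $\lambda\le L$ labels.

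*A solution reveals the case.* For a solution $\mu$, let $W$ be the expected number of pairs in blocks $1,\dots,k$ that it rejects. This number is computable without labels.

In the high case there are at least $\tau N+2G\Delta\ge(\tau+\epsilon)N$ duplicates. The prefix of $k$ blocks has precision at least $\tau+\epsilon$ and recall 1, so $\mu$ misses at most $\epsilon N$ duplicates. Each of these blocks has at least $t_i-\Delta\ge\gamma b/4$ duplicates. Hence $W\le4\epsilon N/\gamma\le G\Delta$.

In the low case there are at most $\tau N-G\Delta$ duplicates. Feasibility gives $\tau(N-W)\le\tau N-G\Delta$, and hence $W>G\Delta$.

*Simulation.* Given $z$, arrange every payload and key uniformly at random and independently, subject to the rules above. We simulate the algorithm on this random labeling while inspecting few signs.

Let $P_\pm$ be the laws of $\lambda$ draws without replacement from a payload of sign $\pm1$. By Lemma 4.1 their divergence is at most $32\lambda/k^2\le2^{-21}$. Their total variation distance $\xi$ is therefore at most $2^{-11}$, and we can write $P_\pm=(1-\xi)P_0+\xi Q_\pm$ for some laws $P_0,Q_+,Q_-$.

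The simulator *marks* each block $i\le k$ independently with probability $\xi$, and inspects the signs of the marked blocks. For each block it draws a list of $\lambda$ answers, from $Q_{z_i}$ if the block is marked and from $P_0$ if not. It then runs the algorithm as follows.

- During the first $\lambda-1$ label requests in a block, a new payload pair receives the next entry of the list, and a new key cell receives a uniform sign.
- At the $\lambda$-th request in block $i$, it inspects $z_i$ and completes the block from the conditional law given $z_i$ and the answers so far.
- At a call to the black-box, it inspects the one sign needed, if any.

Averaged over the marks, the lists are independent with laws $P_{z_i}$. Also, any $\lambda-1$ signs of a key are independent and uniform. So the algorithm's view has exactly the right law. Comparing $W$ with $G\Delta$ then identifies the case with error at most $\delta$.

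By Markov's inequality, with probability at least $1/2$ at most $k/1024$ blocks are marked. This event does not involve $z$. Conditioning on it gives a test with error at most $2\delta$ that inspects at most $j=\lfloor q+r/\lambda+k/1024\rfloor$ signs.

*Few signs are not enough.* Suppose that $q+r/\lambda<k/1024$, so $j<k/512$. Draw $z$ uniformly from the high case or uniformly from the low case. Successive new signs are then draws without replacement from an urn with $k/2\pm G$ red balls out of $k$. By Lemma 4.1 and (4), the divergence is at most $128jG^2/k^2<\frac14\ln(1/\delta)$. The two error probabilities therefore sum to more than $\frac12\delta^{1/4}\ge4\delta$, a contradiction. □

**On Optimality:** Taking $r=0$ shows that label-free algorithms need $\Omega(K)$ calls. Taking $q=0$ covers every active learning algorithm, including one that runs the black-box internally and pays for its labels. So the label bound in Theorem 3.8 is optimal whenever $L\le\min\{K^2,n/K\}$.

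For $\epsilon=0$ the worst-case label complexity is $\Theta(\min\{L\sqrt n,n\})$ for every $L$. Sublinear label complexity is thus guaranteed to survive the constraint exactly when $L=o(\sqrt n)$. Adding non-duplicates to block $k+1$ leaves the argument unchanged, so the factor $\sqrt\nu$ in Theorem 3.3 is also necessary.

On these instances an optimal feasible classifier is a vertex of the hull. This is the case in which Bellare et al. [2013, Theorem 3.2] promise the exact optimum. The logarithmic factor in their Theorem 3.1 therefore cannot hold once the labels for the test are counted.

### 4.2. Tolerance

Theorem 3.7 competes with classifiers of size $S$ when $\eta\le\epsilon^2S/256$. Only the constant can be improved.

THEOREM 4.3. *For small enough $\epsilon>0$ and $n\ge\epsilon^{-2}$, there are a family $\mathcal Y$ and a black-box of tolerance $O(\epsilon^2n)$ such that every label-free algorithm for $\epsilon$-RECALL fails with probability at least $1/2$ on some $y\in\mathcal Y$. This holds for any number of calls, and even if the algorithm competes only with classifiers of size at least $n/2$.*

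PROOF. Use the family above, with $\delta$ so small that $K=1/\epsilon$. Let $B(c)$ accept the blocks $i\le k$ with $t_i>cb$. It misjudges at most one block. For that block, $t_i-cb$ and $t_i+z_i\Delta-cb$ lie on opposite sides of 0, so the loss is at most $\Delta\le n/k^2=O(\epsilon^2n)$.

The answers do not depend on $y$, so $W$ has the same law in both cases. But success requires $W\le G\Delta$ in the high case and $W>G\Delta$ in the low case. The only competitor used in that argument has size $N\ge n/2$. □

## 5. PAIR-DEPENDENT COSTS

Many learners accept a separate cost for each example. This stronger interface provably saves calls.

View classifiers and $y$ as vectors in $\{0,1\}^X$. Given $p\in[0,1]^X$, charge $p_x$ for a false positive at $x$ and $1-p_x$ for a false negative. An exact black-box returns a classifier $B(p)$ attaining $V(p)=\max_h\langle h,y-p\rangle$. Our earlier black-box is the case $p=c\mathbf 1$.

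Lemma 3.1 holds along any segment $p_t=(1-t)p+tp'$. Indeed, let $h_t=B(p_t)$ and $a<b$. Then $tp(h_a)-tp(h_b)$ lies between the known numbers $\langle h_a-h_b,p_a\rangle$ and $\langle h_a-h_b,p_b\rangle$. These differ by $(b-a)D$, where $D=\langle h_a-h_b,p'-p\rangle$ lies in $[0,n]$ and is additive over subintervals. The lemma uses nothing else.

We may therefore choose the path from $c\mathbf 1$ to $\mathbf 1$. We route it through a cost vector that imitates the hidden labels, which makes the areas small.

THEOREM 5.1. *With an exact black-box for pair-dependent costs, a deterministic label-free algorithm computes $tp(B(c\mathbf 1))$ in $O(n^{2/5}\log n)$ calls. Hence 0-RECALL can be solved in $O(n^{2/5}\log^2n)$ calls.*

PROOF. Let $h^*=B(c\mathbf 1)$, $k=\lceil n^{1/5}\rceil$ and $\beta=n/k$. Cut $[c,1]$ into $k$ equal parts and sum the upper bounds in (1). This gives a number $\hat T$ with $tp(h^*)\le\hat T\le tp(h^*)+\beta$. The convex set $C=\{p\in[0,1]^X:\langle h^*,p\rangle\le\hat T\}$ contains $0$ and $y$.

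We run projected subgradient descent on $V$, as in online inverse optimization [Bärmann et al. 2017]. Start at $p^1=0$, and let $p^{i+1}$ be the Euclidean projection of $p^i+B(p^i)/k$ onto $C$. Then
$$\|p^{i+1}-y\|^2\le\|p^i-y\|^2-2V(p^i)/k+n/k^2.$$
Let $p$ be the average of $p^1,\dots,p^{k^2}$. Summing and using convexity gives $V(p)\le\beta$. Since $p\in C$, we also have $\langle h^*,y-p\rangle\ge-\beta$.

Let $(p',g)$ be either $(c\mathbf 1,h^*)$ or $(\mathbf 1,\emptyset)$. Consider the segment from $p$ to $p'$, with $h_1=g$ and with the same $h_0=B(p)$ in both cases. The drop over $[t,1]$ is $v_t=\langle h_t-g,p'-p\rangle\ge0$. Comparing $h_t$ with $g$ at $p_t$ gives
$$t\,v_t\le\langle h_t-g,\,y-p\rangle\le2\beta.$$
So $[t,2t]$ has area $t(v_t-v_{2t})\le2\beta$.

With $J=\lfloor\log_2n\rfloor+1$, the interval $[0,2^{-J}]$ has area less than 1, and $J$ intervals of the form $[t,2t]$ cover the rest. Thus $O(\sqrt\beta\log n)$ calls determine $tp(h_0)-tp(g)$. Subtracting the results for the two segments gives $tp(h^*)$.

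The total is $O(k^2+\sqrt\beta\log n)=O(n^{2/5}\log n)$ calls. Using this procedure for each test in steps 2 and 3 of Algorithm 1 proves the second claim. □

## 6. RELATED WORK

Three lines of research bear on our results.

**Learning under a precision constraint.** Arasu et al. [2010] study the problem for entity matching under a monotonicity assumption. The black-box formulation and the binary search over costs are due to Bellare et al. [2013]. Bennett et al. [2017] select among given classifiers by adaptive sampling. Jain and Jamieson [2019] prove instance-dependent label bounds for general classes. These methods measure precision on labeled samples. They do not determine the worst-case gap between the constrained and the weighted problem.

**Evaluation without labels.** Donmez et al. [2010] estimate error rates from unlabeled data using a known label distribution and a model of the predictors. Polo et al. [2023] bound precision and recall using weak supervision. We assume nothing about the labels and rely on the optimality of the learner. The closest idea in learning is the Probing reduction [Langford and Zadrozny 2005], which sweeps the class weight to estimate class probabilities. Its guarantee is a regret bound for those estimates, and it does not give exact counts.

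**Recovering values from optimal choices.** Lemma 2.1 is the payment identity of auction theory [Myerson 1981]. For integrating a bounded monotone function from $q$ values, the optimal error has order $1/q$ for deterministic methods [Kiefer 1957] and $q^{-3/2}$ for adaptive randomized ones [Novak 1992]. Our two exponents of $\epsilon$ originate there, and staircase instances are standard in that literature. What we add is the stopping point at $\sqrt n$, the constrained search at an unknown scale with an inexact black-box, and the lower bound on labels.

In auction terms, $B(p)$ is a demand query. Blumrosen and Nisan [2009] recover the value of a bundle item by item, with at least linearly many such queries, and their simulation remains in use [Chen et al. 2026]. For normalized valuations with marginal values in $\{0,1\}$, the proof of Lemma 3.1 reduces this to $2\sqrt n+1$ queries.

## 7. CONCLUSION

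A learner for weighted 0-1 loss reveals the precision of its classifiers through their sizes alone. Extracting this information takes $\Theta(\sqrt n)$ calls for an exact solution, and $\Theta(\min\{\sqrt n,\epsilon^{-2/3}\})$ calls for an approximate one at constant confidence. In the worst case, an exact precision constraint multiplies label complexity by order $\sqrt n$, until a constant fraction of the pairs must be labeled. We have not determined whether the exponent $2/5$ for pair-dependent costs is optimal.
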